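# On the Degree of Alignment Needed to Prompt a Language Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Prompting can be modelled as a game in which a User describes a task, an Interpreter rewrites the description, and a Solver predicts according to its own objective. We ask how closely the two objectives must agree for a well-designed interface to give a strategic User low risk. Suppose that there are $k\ge3$ outputs, that probabilities are bounded away from zero, and that the User-ideal and System-ideal predictions differ by at most $\eta$ in KL divergence. We prove that every finite task family admits an interface with an exact equilibrium of loss $O(\eta^{1/(13k)})$, uniformly in the prior and the number of tasks. This loss includes small prompt prices. A weaker power law holds when prompts are free. Conversely, some families force risk at least $\eta^{1/(k-1)}/500$ under every interface, and this order is exact for well-conditioned families. Guaranteeing a small loss $R$ therefore takes misalignment $R^{\Theta(k)}$.

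## 1 Introduction

Mguni, Ma and Wang [1] separate a prompt-conditioned model into a *Prompt Interpreter* and a *Base Solver*. They derive two floors on the User's risk, one from limited prompt capacity and one from restrictions on outputs. Both disappear when the task is fully revealed and the objectives agree exactly. Cheap talk serves there as an analogy, and the design of a System with good equilibria is left for future work.

Exact agreement cannot be expected in practice. Approximate agreement is harmless for a truthful User, but a strategic User compensates for the System's bias. The Solver then adjusts its reading of the prompts, and the User compensates again.

> **Example 1: A ring of tasks.** Arrange many tasks on a ring, with neighbouring tasks requiring similar predictions. Suppose that the System's ideal answer to task $l$ is the User's ideal answer to task $l+1$. Truthful prompting has small risk. Yet the User does better by reporting $l-1$, and once the Solver expects this, by reporting $l-2$. Theorem 3 gives rings on which every equilibrium is uninformative, whatever the Interpreter does.

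This leads to our question: *does approximate alignment guarantee that some interface works well in equilibrium, and how close must the alignment be?*

## 2 Main Results

Let $W_k(\eta)$ be the loss of the best interface and equilibrium on the worst task family with misalignment at most $\eta$. We prove
$$\frac{\eta^{1/(k-1)}}{500}\ \le\ W_k(\eta)\ \le\ C\,\eta^{1/(13k)}.$$

**Uniform guarantees.** The upper bound is our principal result (Theorem 1). It places no condition on the shape of the prior or the direction of the bias. A power law also holds in pure cheap talk (Theorem 2).

**The vocabulary exponent.** The exponent cannot exceed $1/(k-1)$ (Theorem 3). It equals $1/(k-1)$ for families whose spread is comparable in all the directions they occupy (Theorem 4).

### Preliminaries

Fix $k\ge3$, $0<\kappa\le1/(2k)$ and $0<\eta\le1$. Let $\Delta_\kappa$ be the set of probability vectors in $\mathbb R^k$ with all entries at least $\kappa$. A *task family* consists of a random task $\Theta$ with finitely supported law $\mu$, User-ideal predictions $p_\theta\in\Delta_\kappa$, and System-ideal predictions $s_\theta\in\Delta_\kappa$. It is *$\eta$-aligned* if $D_{\rm KL}(p_\theta\|s_\theta)\le\eta$ for every $\theta$. This relaxes Condition 1 of [1].

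An *interface* consists of a finite set of prompts $c$, prices $\tau(c)\ge0$, and an Interpreter $\pi_R(dz\mid c)$ that produces an internal context $Z$. Prices represent costs such as tokens or delay. The interface is *free* if $\tau=0$. It may be designed for the family, but it sees only the prompt.

An *equilibrium* is a prompting policy $\Pi(c\mid\theta)$ and a Solver $q(z)$ with two properties.

1. The Solver minimises its expected cross-entropy, so $q(Z)=\mathbb E[s_\Theta\mid Z]$ almost surely.
2. Every prompt used for task $\theta$ minimises $\tau(c)+\int D_{\rm KL}(p_\theta\|q(z))\,\pi_R(dz\mid c)$.

The *User risk* is $R_{\rm usr}=\mathbb E\,D_{\rm KL}(p_\Theta\|q(Z))$. The *loss* is $R_{\rm usr}$ plus the expected price. In $W_k$ we take the infimum of the loss over interfaces and equilibria, then the supremum over $\eta$-aligned families.

We score each realised rewrite, as in Example 1 and the task-confusion lemma of [1]. The displayed User loss in [1] instead scores the mixture over rewrites. The conventions agree for deterministic Interpreters, and our theorems concern the first.

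## 3 Guarantees under Approximate Alignment

**Theorem 1 (Uniform guarantee).** *Every $\eta$-aligned family has an interface and an equilibrium with loss at most $C\eta^{1/(13k)}$, where $C$ depends only on $k$ and $\kappa$.*

*Proof sketch.* The Interpreter turns the prompt into a label and occasionally hides that label among decoys. Changing the frequencies of the resulting contexts changes the User's incentives while leaving every posterior fixed. This steers incentives in the directions along which labels differ. We choose labels by maximising a regularised common objective. Among $k+1$ resolutions, there is one at which the User responds only weakly in all the remaining directions. A fixed point absorbs the error in those directions.

**Theorem 2 (Free prompts).** *Every $\eta$-aligned family has a free interface and an equilibrium with $R_{\rm usr}\le C\eta^{(80k)^{-k}}$, where $C$ depends only on $k$ and $\kappa$.*

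*Proof sketch.* We find a large gap in the spectrum of the task covariance and steer incentives exactly in the directions above it. The directions below it cannot move the User far from an optimal labelling.

> **Interpretation of Theorems 1 and 2.** A small bias can overturn a choice between nearly identical tasks, so low risk under truthful prompting does not by itself yield a good equilibrium. The theorems restore exact incentives at a cost independent of how numerous, rare or similar the tasks are. They assert that a good equilibrium exists, and they do not exclude bad ones.

## 4 The Vocabulary Exponent

Write $\bar p=\mathbb Ep_\Theta$. A family is *$K$-balanced with radius $\rho>0$* if $\max_\theta|p_\theta-\bar p|=\rho$ and $\operatorname{Var}\langle p_\Theta,e\rangle\ge\rho^2/K^2$ for every unit vector $e\in\operatorname{span}\{p_\theta-\bar p\}$.

**Theorem 3 (Strategic floor).** *For every $k\ge3$ and $0<\eta\le1$, there is an $\eta$-aligned, $\sqrt2$-balanced family on which every equilibrium of every interface has a constant prediction and*
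$$R_{\rm usr}\ge\eta^{1/(k-1)}/500.$$

*Proof sketch.* Place Example 1 on a small circle around the uniform distribution, in a plane where entropy is rotation-invariant up to order $k-1$. Summing incentive constraints around the ring cancels the prices. The remaining asymmetry of entropy is too weak to support information.

**Theorem 4 (Exact exponent for balanced families).** *Every $\eta$-aligned, $K$-balanced family with radius $\rho$ has an interface and an equilibrium with loss at most*
$$C\min\{\rho^2+\eta,\ \sqrt\eta\,\rho^{3-k}\}\ \le\ 2C\eta^{1/(k-1)},$$
*where $C$ depends only on $k,\kappa,K$.*

*Proof sketch.* Each task receives its own label. Steering needs decoys with probability of order $\sqrt\eta\,\rho^{1-k}$, and each use costs $O(\rho^2)$.

> **Interpretation of Theorems 3 and 4.** In Theorem 3, prompt capacity is unrestricted and every User-ideal prediction is System-ideal for some task. If those predictions are admissible, both floors of [1] are zero, and the loss is entirely strategic. Among balanced families, the worst order occurs at radius about $\eta^{1/(2k-2)}$. Families of fixed radius have loss $O(\sqrt\eta)$.

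## 5 Related Works

**Small conflicts of interest.** In the scalar model of Crawford and Sobel [2], Spector [3] proves convergence to full revelation as the bias vanishes, and Dilmé [4] finds the first-order behaviour. Noise can improve communication [5], and optimal mediation has loss $b(1-b)/3$ in the uniform–quadratic model with small bias $b$ [6]. These are the closest positive results. They concern a fixed scalar prior. We know of no earlier rate that is uniform over multidimensional priors and arbitrary state-dependent biases.

**Mediation and multidimensional talk.** Our equilibria are communication equilibria [7], with prices acting as burned money [8]. Other work treats large conflicts [9], state-independent sender preferences [10], and linear mismatch with a committed sender [11]. Dai and Merotto [12] identify a conflict between truth-telling and obedience that survives transfers in linear–quadratic games. Gan and Li [13] study an AI that follows instructions literally.

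**Techniques.** Summing constraints around a cycle and recovering prices from a convex potential come from Rochet [14]. Optimal languages give equilibria under common interests [15]. Our labelling objective modifies the information bottleneck [16], and our stability test adapts the comparison of cluster variance with temperature in deterministic annealing [17]. The steering lemma and the selection of a stable resolution are the new steps.

### Future Work

We do not determine the exact exponent for arbitrary families, which may be $1/(k-1)$. It is also open whether free interfaces attain an exponent of order $1/k$, and whether the dependence on $\kappa$ can be removed.

## 6 Conclusion

Under bounded log-loss on a finite vocabulary, approximate alignment always permits an interface with a nearly accurate equilibrium. In the worst case, the alignment required is a power of the target loss whose degree grows linearly with the vocabulary.

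## A Standing Assumptions

Constants in $\lesssim$ and $O(\cdot)$ depend only on $k,\kappa$ unless stated otherwise. Logarithms, products and quotients of vectors are coordinatewise, and $|\cdot|$ is the Euclidean norm. We abbreviate $p_\Theta,s_\Theta$ to $p,s$.

Put $\Phi(x)=\sum_yx_y\log x_y$. Its Hessian gives
$$\tfrac12|x-x'|^2\le D_{\rm KL}(x\|x')\le\tfrac1{2\kappa}|x-x'|^2\qquad(x,x'\in\Delta_\kappa).$$
Thus $|p-s|\le\varepsilon:=\sqrt{2\eta}$. An interface with a single free prompt has an equilibrium of risk $\lesssim\mathbb E|p-\bar p|^2+\varepsilon^2$. In Theorems 1 and 2 we may therefore assume that $\eta$ is sufficiently small.

## B Preliminary Results

### The decoy Interpreter

Suppose the prompt produces a label $J$ with positive masses $\lambda_j$. Put $b_j=\mathbb E[s\mid J=j]$ and $\bar b=\sum_j\lambda_jb_j$. For a profile of vectors, write $\|x\|^2=\sum_j\lambda_j|x_j|^2$. Let $dw$ be the uniform probability measure on probability vectors $w=(w_0,w_1,w_2)$.

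With probability $1-\delta$, the Interpreter outputs $J$. Otherwise it outputs $(j,j',w)$, whose density given $J=i$ is
$$\lambda_j\lambda_{j'}\Big(w_0+w_1\frac{1_{\{i=j\}}}{\lambda_j}+w_2\frac{1_{\{i=j'\}}}{\lambda_{j'}}\Big)\big(1+\psi_{jj'}(w)\big).\tag{1}$$
This is a probability density if $|\psi_{jj'}|\le1$ and
$$\int w_l\,\psi_{jj'}(w)\,dw=0\qquad(l=0,1,2).\tag{2}$$
By Bayes' rule, the Solver's response is $q_{jj'}(w)=w_0\bar b+w_1b_j+w_2b_{j'}$, independently of $\psi$.

Call $\mathbb E[\log q(Z)\mid J=i]$ the *score* of label $i$. The risk of that label for task $\theta$ is $\Phi(p_\theta)$ minus the inner product of $p_\theta$ with the score. By (1), the score is $\sigma_i(b)+\delta\Gamma_i+\bar\sigma$, where $\bar\sigma$ does not depend on $i$ and
$$\sigma_i(b)=(1-\delta)\log b_i+2\delta\sum_j\lambda_j\int w_1\log q_{ij}\,dw,$$
$$\Gamma_i=\sum_j\lambda_j\int\big(\psi_{ij}\,w_1\log q_{ij}+\psi_{ji}\,w_2\log q_{ji}\big)\,dw.$$
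The map $b\mapsto\sigma(b)$ is $O(1)$-Lipschitz, both in $\|\cdot\|$ and in the maximum norm. Up to a multiple of $\mathbf1$, the vector $\sigma_i(b)$ is the gradient at $b_i$ of the convex function
$$\Psi_b(x)=(1-\delta)\Phi(x)+2\delta\sum_j\lambda_j\int\Phi(w_0\bar b+w_1x+w_2b_j)\,dw.$$

### Steering the scores

Let $0<\varrho\le1$. Call $g\in\mathbb R^k$ *$\varrho$-visible at $j$* if $g_y=g_{y'}$ whenever coordinates $y,y'$ of $b_j/\bar b$ differ by less than $\varrho$. Call it *strongly $\varrho$-visible* if, in addition, $g_y=0$ whenever $|b_{j,y}/\bar b_y-1|<\varrho$.

Join coordinates whose ratios differ by less than $\varrho$. The indicators of the resulting components span the visible vectors. Choosing one value on each component *rounds* $b_j/\bar b-\mathbf1$ to a visible vector, with error $O(\varrho)$. Including an extra node at $0$, whose component receives the value $0$, gives a strongly visible rounding.

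**Lemma 1 (Steering).** *For each pair $j,j'$, let $g_{jj'}$ be $\varrho$-visible at $j'$. There are functions satisfying (2) such that*
$$|\psi_{jj'}|\lesssim|g_{jj'}|\varrho^{1-k},\qquad \Gamma_j-\sum_{j'}\lambda_{j'}g_{jj'}\in\mathbb R\mathbf1.$$
*For strongly visible vectors, the difference can be made zero with $|\psi_{jj'}|\lesssim|g_{jj'}|\varrho^{-k}$.*

*Proof.* **Step 1 (logarithms reproduce polynomials).** Let $x\in[\kappa-1,1/\kappa]^k$, and let $P$ be a polynomial with coefficients $P_0,\dots,P_k$. We construct $\phi$ on $[\frac12,1]$ with $\sup|\phi|\lesssim\max_n|P_n|$ and
$$\int\phi=\int t\phi=0,\qquad\int t\phi(t)\log(1+tx_y)\,dt=P(x_y)-P(0)\quad\text{for all }y.\tag{3}$$

Put $D(t)=\prod_y(1+tx_y)$ and consider the functions
$$f(t)=u+vt+t\int_0^t Q/D,\qquad u,v\in\mathbb R,\quad\deg Q<k.$$
They are analytic near $[0,1]$, so $(u,v,Q)\mapsto f$ is injective into $L^2[\frac12,1]$. Its Gram matrix is continuous in $x$, hence uniformly invertible. Let $\phi$ be the Riesz representative, in this finite-dimensional space, of
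$$f\longmapsto\sum_{n=1}^k(-1)^{n-1}P_n\,[t^{n-1}](Q/D),$$
where brackets denote Taylor coefficients at zero. The bound on $\phi$ follows. The functional vanishes on $1$ and $t$. For $f=t\log(1+tx_y)$ we have $Q/D=x_y/(1+tx_y)$, which proves (3).

**Step 2 (interpolation).** Fix $j,j'$ and $g=g_{jj'}$. Write $w=(1-t,t\alpha,t(1-\alpha))$, so that $dw=2t\,dt\,d\alpha$ and
$$\log q_{jj'}=\log\bar b+\log(\mathbf1+tx(\alpha)),\qquad x(\alpha)=\frac{\alpha b_j+(1-\alpha)b_{j'}}{\bar b}-\mathbf1.$$
If $g_y\ne g_{y'}$, the affine function $x_y-x_{y'}$ has modulus at least $\varrho$ at $\alpha=0$. Its modulus is therefore below $\varrho/(4k^2)$ on a subset of $[0,1]$ of length at most $k^{-2}$. Removing these subsets leaves a set $\mathcal G$ of measure at least $1/3$.

For $\alpha\in\mathcal G$, mollifying a step function gives a smooth function taking the values $g_y$ at $x_y(\alpha)$, with $n$th derivative $O(|g|\varrho^{-n})$ for $n\le k$. By Newton's formula, the interpolating polynomial on the distinct nodes has coefficients $O(|g|\varrho^{1-k})$. Let $\phi_\alpha$ be the corresponding function from Step 1. The construction is measurable in $\alpha$.

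**Step 3 (removing the effect on the decoy).** The Gram matrix of $\alpha$ and $1-\alpha$ on $\mathcal G$ has determinant at least $|\mathcal G|^4/12$. Hence some affine $\omega=O(1)$ satisfies $\int_{\mathcal G}\alpha\omega=1$ and $\int_{\mathcal G}(1-\alpha)\omega=0$. Set
$$\psi_{jj'}=\omega(\alpha)\phi_\alpha(t)/(2t)$$
for $\alpha\in\mathcal G$ and $t\ge\frac12$, and zero elsewhere. Then (3) gives (2). It also gives, modulo $\mathbf1$,
$$\int\psi_{jj'}w_1\log q_{jj'}\,dw=g,\qquad\int\psi_{jj'}w_2\log q_{jj'}\,dw=0.$$
This proves the first claim. For the second, add the node $0$ with value $0$ in Step 2. The bound on $|\mathcal G|$ still holds, the degree is at most $k$, and $P(0)=0$. ∎

## C Additional Results

Put $h=\eta^{1/(12k)}$ and $L=\log(1/h)$. For *levels* $i=0,\dots,k$, define
$$T_i=hL^{-2i},\qquad\Lambda_i=h^{k+2i}.$$
Fix a level, drop its index, and take $\delta=T$. For small $h$ we have $h^2\le T\le h$ and $h^{3k}\le\Lambda\le h^k$.

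A *labelling* is a kernel $\gamma(j\mid\theta)$. Let $n$ be its number of used labels, $\lambda$ their law, and $m_j=\mathbb E[p\mid J=j]$. With $J,J',w$ independent and $J'\sim\lambda$, define
$$G=(1-T)\,\mathbb E\Phi(m_J)+T\,\mathbb E\Phi(w_0\bar p+w_1m_J+w_2m_{J'}).$$
Choose $\gamma$ to maximise
$$G-T\,I(\Theta;J)-\Lambda n.\tag{4}$$
A maximiser exists because the penalty bounds $n$ and the objective is upper semicontinuous.

Write $\gamma_j=\gamma(j\mid\Theta)$ and $\iota_j=\gamma_j(1-\gamma_j)$. Let $o_j=\mathbb E[\iota_jp]/\mathbb E\iota_j$ and
$$S_j(x)=\mathbb E\big[\iota_j\langle p-o_j,x\rangle^2\big],$$
with $S_1=0$ if $n=1$. This measures how strongly the use of label $j$ responds to a score change in direction $x$.

**Lemma 2 (Optimal labellings).** *The maximiser has the following properties.*

(a) *$\mathbb E|p-m_J|^2\lesssim hL$ and $\min_j\lambda_j\gtrsim\Lambda$.*

(b) *$\gamma(j\mid\theta)\propto\lambda_j\exp\big((\langle p_\theta,\sigma_j(m)\rangle-t_j)/T\big)$, with $|t_j|\lesssim T$.*

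(c) *If a labelling $\gamma'$ satisfies $\gamma/2\le\gamma'\le2\gamma$, its means satisfy $\|m'-m\|^2\lesssim T\chi^2$, where $\chi^2=\mathbb E\sum_j(\gamma'_j-\gamma_j)^2/\gamma_j$.*

(d) *$S_j(x)\lesssim T\lambda_j|x|^2$.*

(e) *Suppose $p$ lies in a ball $B$ of radius $r$ with probability $\nu>0$, where $r^2\ge T(1+\log(1/\nu))$ and $\nu r^2\ge\Lambda$. Then some $m_j$ is within $C_1r$ of its centre, with $C_1=C_1(k,\kappa)$.*

*Proof.* If $J$ is a function of another label $\tilde J$, the Hessian bounds and the tower property give
$$G(\tilde J)-G(J)\asymp\mathbb E|m_{\tilde J}-m_J|^2.\tag{5}$$
Indeed, the first term of $G$ gives both bounds. The second contributes a nonnegative amount of at most the same order.

(a) Partition the simplex into $O(h^{-k/2})$ cells of diameter $\sqrt h$. For this labelling, (4) is at least $G(\Theta)-O(hL)$. Applying (5) to $(J,\Theta)$ gives the first claim. Merging label $j$ into another loses $O(\lambda_j)$ in $G$, does not increase information, and saves $\Lambda$. This gives the second.

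(b) The derivative of $G$ with respect to $\mu(\theta)\gamma(j\mid\theta)$ is
$$\Psi_m(m_j)+\langle\sigma_j(m),p_\theta-m_j\rangle.$$
The derivative of $I$ is $\log(\gamma(j\mid\theta)/\lambda_j)$. Its divergence at zero forces all entries to be positive. The first-order condition gives (b), with $t_j=\langle m_j,\sigma_j(m)\rangle-\Psi_m(m_j)=O(T)$.

(c) Expand (4) from $\gamma$ to $\gamma'$. The linear term vanishes. The first term of $G$ has remainder $(1-T)\sum_j\lambda'_jD_{\rm KL}(m'_j\|m_j)$. The remainder of $I$ is
$$\mathbb E D_{\rm KL}\big(\gamma'(\cdot\mid\Theta)\|\gamma(\cdot\mid\Theta)\big)-D_{\rm KL}(\lambda'\|\lambda)\le\chi^2.$$
The second term of $G$ is $T\sum_{j,j'}H(M_j,M_{j'})$, where $M_j=\lambda_jm_j$ and $H$ is smooth and homogeneous of degree one in each argument. By homogeneity, its second derivative along the segment has modulus
$$\lesssim T\sum_j|M'_j-M_j|^2/\lambda_j\le T\chi^2,$$
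using Cauchy–Schwarz. Since (4) cannot increase, (c) follows.

(d) For a unit vector $x$ and small $u$, apply (c) to
$$\gamma'_i=\gamma_i\big(1+u\langle p-o_j,x\rangle(1_{\{i=j\}}-\gamma_j)\big).$$
Here $\chi^2=u^2S_j(x)$, $\lambda'_j=\lambda_j$ and $\langle m'_j-m_j,x\rangle=uS_j(x)/\lambda_j$.

(e) Suppose all means are at distance at least $Ar$ from the centre, with $A\ge1$. Refine $J$ by the event $\{p\in B\}$, then merge the pieces inside $B$. By (5), refining gains $\gtrsim(A-1)^2\nu r^2$ and merging loses $\lesssim\nu r^2$. Information rises by at most $\nu(1+\log(1/\nu))$, and $n$ rises by at most one. The penalties therefore rise by at most $2\nu r^2$. Optimality bounds $A$. ∎

Let $\mathcal W$ be the span of all vectors that are $2h$-visible at some label, with visibility computed from $m$ in place of $b$. Put $V=\{\bar p\,g:g\in\mathcal W\}$. Rounding gives
$$\operatorname{dist}(m_j,V)\lesssim h.\tag{6}$$
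Call the level *$\zeta$-stable* if $S_j(x)\le\zeta T\lambda_j|x|^2$ for all $j$ and all $x\in V^\perp$.

**Lemma 3 (A stable level exists).** *For each $\zeta\in(0,1)$, some level is $\zeta$-stable once $h$ is sufficiently small in terms of $k,\kappa,\zeta$.*

*Proof.* Constants may depend on $\zeta$. Suppose every level is unstable, and write $V_i$ for the subspace at level $i$.

**Step 1 (instability gives two substantial balls).** At level $i$, choose $j$ and a unit vector $e\perp V_i$ with $S_j(e)>\zeta T\lambda_j$. Let $\iota$ be the law of $p$ weighted by $\iota_j$. Its total mass $A$ is at most $\lambda_j$. Put
$$\Omega^2=|x-o_j|^2+|x'-o_j|^2+T.$$
Integrating against $\iota\otimes\iota$ and using Lemma 2(d),
$$\iint\langle x-x',e\rangle^2>2\zeta AT\lambda_j,\qquad\iint\Omega^2\lesssim AT\lambda_j.$$
Hence, for a constant $c_1>0$, the pairs with $|\langle x-x',e\rangle|\ge c_1\Omega$ contribute at least $\zeta AT\lambda_j$ to $\iint|x-x'|^2$. These pairs satisfy $c_1\Omega\le|x-x'|\le2\Omega$.

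Fix $\beta\in(0,1)$. Split these pairs into $O(L)$ classes by the dyadic size of $\Omega\in[\sqrt T,3]$. A net covers each class by $O_\beta(1)$ products of balls
$$B(x,\beta d)\times B(x',\beta d),\qquad d=|x-x'|,$$
with $(x,x')$ in the class. Distances within such a pair of balls are at most $3d$. So one product $B\times B'$ satisfies
$$d^2\iota(B)\iota(B')\gtrsim_\beta AT\lambda_j/L.$$
Each of $\iota(B),\iota(B')$ is at most $A$, and $\iota$ is dominated by the law of $p$. The probability $\nu$ of either ball therefore satisfies
$$\nu d^2\gtrsim_\beta T_i\Lambda_i/L,\qquad d\ge c_1\sqrt{T_i}.\tag{7}$$
The unit vector $u_i=(x-x')/d$ has distance at least $c_1/2$ from $V_i$.

**Step 2 (later levels detect this direction).** If $l>i$, then $T_l\le T_i/L^2$ and $\Lambda_l\le h^2\Lambda_i$. For small $h$, (7) gives $\log(1/\nu)=O(L)$ and shows that both balls satisfy the hypotheses of Lemma 2(e) at level $l$. Together with (6), this gives
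$$\operatorname{dist}(u_i,V_l)\le2C_1\beta+O(h/d)\le3C_1\beta.$$

**Step 3 (dimension count).** Such vectors and subspaces cannot exist if $\beta$ is small enough in terms of $k,c_1,C_1$. Otherwise, compactness as $\beta\to0$ gives a configuration with $u_0,\dots,u_{l-1}\in V_l$ and $u_l\notin V_l$ for every $l$. These would be $k+1$ independent vectors in $\mathbb R^k$. Fixing such a $\beta$ before taking $h$ small completes the proof. ∎

## D Main Proofs

### D.1 Proof of Theorem 1

Work at a $\zeta$-stable level. The constants $\zeta$ and $C_2$ will depend only on $k,\kappa$. Recall that $\varepsilon=\sqrt2h^{6k}$.

**Step 1 (weak response in the unsteered directions).** Let $\xi\in(V^\perp)^n$ satisfy $\|\xi\|\le C_2\varepsilon$. Among labellings with label law $\lambda$, let $\gamma^\xi$ maximise
$$\mathbb E\langle p,\sigma_J(m)+\xi_J\rangle-TI(\Theta;J).$$
Strict concavity makes $\gamma^\xi$ unique and continuous in $\xi$. As in Lemma 2(b), it is positive, and Lagrange multipliers give
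$$\gamma^\xi(j\mid\theta)\propto\gamma(j\mid\theta)\exp\big((\langle p_\theta,\xi_j\rangle-v_j)/T\big),\qquad\min_jv_j=0.\tag{8}$$
No gap between consecutive sorted $v_j$ exceeds $2\max_j|\xi_j|$. Otherwise the labels above the gap would lose probability for every task, although their total mass is fixed. Since $n\lesssim1/\Lambda$, the exponents in (8) are $O(C_2\varepsilon\Lambda^{-3/2}/T)=o(1)$. Thus $\gamma/2\le\gamma^\xi\le2\gamma$ and $v_j\le T$.

Put $f_j=\gamma^\xi_j-\gamma_j$. If $n=1$, then $f=0$. Otherwise, pointwise,
$$\sum_jf_j^2/\iota_j\le3\sum_jf_j^2/\gamma_j.$$
To see this, use $\iota_j\ge\gamma_j/2$ when $\gamma_j\le\frac12$. For the possible remaining label, $f_j^2/\iota_j\le\sum_if_i^2/\gamma_i$ by $\sum_if_i=0$ and Cauchy–Schwarz.

Now use $\mathbb Ef_j=0$, (8) and stability:
$$\frac T2\chi^2\le T\,\mathbb E\sum_jf_j\log\frac{\gamma_j^\xi}{\gamma_j}
=\sum_j\mathbb E f_j\langle p-o_j,\xi_j\rangle
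\le\sqrt{3\chi^2\zeta T}\,\|\xi\|.$$
Hence $T\chi^2\le12\zeta\|\xi\|^2$. Let $b^\xi_j$ be the conditional mean of $s$ under $\gamma^\xi$. Lemma 2(c) gives
$$\|b^\xi-m\|\lesssim\sqrt\zeta\,\|\xi\|+\varepsilon,\tag{9}$$
with a constant independent of $\zeta$ and $C_2$.

**Step 2 (a fixed point).** The spaces $\mathcal W$ and $V^\perp$ are orthogonal complements for the inner product $\sum_y\bar p_yx_yx'_y$. The projection $P$ onto $V^\perp$ along $\mathcal W$ therefore has norm $O(1)$. By (9), for small $\zeta$ and large $C_2$, the continuous map
$$\xi\longmapsto\big(P(\sigma_j(b^\xi)-\sigma_j(m))\big)_j$$
preserves the ball $\|\xi\|\le C_2\varepsilon$. Brouwer's theorem gives a fixed point. There, with $b=b^\xi$,
$$\sigma_j(b)+g_j=\sigma_j(m)+\xi_j,\qquad g_j\in\mathcal W,\quad|g_j|\lesssim\varepsilon\Lambda^{-1/2}.$$

**Step 3 (steering).** Choose a basis of $\mathcal W$ consisting of visible indicator vectors. Only finitely many such bases exist in $\mathbb R^k$. We can therefore write $g_j=\sum_{j'}\lambda_{j'}g_{jj'}$, where $g_{jj'}$ is $2h$-visible at $j'$ for $m$ and $|g_{jj'}|\lesssim\varepsilon\Lambda^{-3/2}$. By (9), $\max_j|b_j-m_j|=o(h)$, so these vectors are $h$-visible for $b$.

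Apply Lemma 1 to $g_{jj'}/T$. It gives
$$|\psi_{jj'}|\lesssim\varepsilon\Lambda^{-3/2}T^{-1}h^{1-k}\lesssim h^{k/2-1},$$
so (1) is valid for small $h$. The scores become
$$\sigma_j(m)+\xi_j+\bar\sigma+\ell_j\mathbf1,$$
where $\ell_j\mathbf1=T\Gamma_j-g_j=O(T)$.

**Step 4 (the interface).** Offer one prompt for each distribution $\nu=\gamma^\xi(\cdot\mid\theta')$. The Interpreter draws $J\sim\nu$ and applies the decoy rule. Charge
$$\tau(\nu)=TD_{\rm KL}(\nu\|\lambda)+\sum_j\nu_j(t_j+v_j+\ell_j)+CT,$$
with $C$ large enough to make all prices nonnegative. By Lemma 2(b) and (8), the cost of $\nu$ for task $\theta$ equals
$$TD_{\rm KL}\big(\nu\|\gamma^\xi(\cdot\mid\theta)\big)$$
plus a term independent of $\nu$. Truthful prompting is therefore optimal, and the Solver's responses are its posterior means.

Every price is $O(hL)$, since $\min_j\lambda_j\gtrsim\Lambda$. The risk is $\lesssim\mathbb E_{\gamma^\xi}|p-b_J|^2+T\lesssim hL$, by $\gamma^\xi\le2\gamma$, Lemma 2(a) and (9). Finally, $hL\lesssim\eta^{1/(13k)}$. ∎

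### D.2 Proof of Theorem 2

**Step 1 (a spectral gap).** Put $a_i=\eta^{(80k)^{i-k}}$ for $0\le i\le k$. The covariance of $p$ has at most $k-1$ nonzero eigenvalues, so some interval $(a_{i+1},a_i]$ contains none. Set $a=a_i$. Let $V_0$ be spanned by the eigenvectors with eigenvalue above $a$, and let $U=V_0+\mathbb R\bar p$. Then
$$\varepsilon+\mathbb E\operatorname{dist}(p,U)\lesssim a^{40k}.\tag{10}$$
If $V_0=\{0\}$, a single prompt suffices. Assume otherwise.

**Step 2 (an optimal labelling).** Set $\Lambda=a^{k+1}$, $\delta=\Lambda^2$ and $N=\lceil\Lambda^{-2}\rceil$. On $N$ labels, use (1) with $\psi=0$ and with every $\lambda_j$ replaced by $1/N$. This channel does not depend on the labelling. Let $\gamma$ maximise
$$F=\mathbb E\Phi(\mathbb E[p\mid Z])-\Lambda n=\mathbb E\Phi(m_J)-\Lambda n+O(\delta).$$
Every labelling within $\Lambda/2$ of the maximum satisfies
$$\lambda_j\gtrsim\Lambda\ \text{ on its used labels},\qquad\mathbb E|p-m_J|^2\lesssim a^2.\tag{11}$$
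This follows as in Lemma 2(a), by merging labels and by comparing with $O(a^{1-k})$ cells of diameter $a$.

Take the labels used by $\gamma$ as prompts. Put $q^\circ(Z)=\mathbb E_\gamma[p\mid Z]$, and let $\sigma^\circ_j$ be the scores under $q^\circ$. For another labelling $\gamma'$ on these prompts, define
$$r(\gamma')=\mathbb E_\gamma\langle p,\sigma^\circ_J\rangle-\mathbb E_{\gamma'}\langle p,\sigma^\circ_J\rangle.$$
Expanding the KL divergence gives
$$F(\gamma')-F(\gamma)=-r(\gamma')+\mathbb E_{\gamma'}D_{\rm KL}\big(\mathbb E_{\gamma'}[p\mid Z]\,\|\,q^\circ(Z)\big)+\Lambda\big(n(\gamma)-n(\gamma')\big).$$
Let $\mathcal K=\{\gamma':r(\gamma')\le C_3a^{40k}\}$, with $C_3$ fixed below. This set is nonempty, compact and convex. For small $a$, the identity shows that its members use every prompt and satisfy (11). It also bounds the expected divergence by $C_3a^{40k}$. Consequently, the scores under the actual Solver $\mathbb E_{\gamma'}[s\mid Z]$ are within $O_{C_3}(a^{20k}\Lambda^{-1/2})$ of $\sigma^\circ_j$.

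**Step 3 (exact steering on $U$).** Fix $\gamma'\in\mathcal K$, with masses $\lambda_j$ and means $m_j,b_j$. For used labels $j,j'$, change variables to
$$\tilde w=(w_0,N\lambda_jw_1,N\lambda_{j'}w_2)/Y,$$
where $Y\ge1$ is the normalising sum. The Jacobian is $N^2\lambda_j\lambda_{j'}/Y^3$. The channel takes the form (1), with last factor $Y^4/(N^2\lambda_j\lambda_{j'})^2\ge N^{-4}$. We may add to this factor any $\psi$ satisfying (2) and $|\psi|\le N^{-4}$. The scores then change by $\delta\Gamma_j$ and a common vector.

Let $g_j$ be the strongly $a^2$-visible rounding of $b_j/\bar b-\mathbf1$. Its square $g_j^2$ is also strongly visible, and $g_j=m_j/\bar p-\mathbf1+O(a^2)$. For $z\in V_0$, the projection of $z/\bar p$ on $V_0$ has norm at least $|z|$. Hence (11) gives
$$\sum_j\lambda_j\langle z/\bar p,m_j-\bar p\rangle^2\ge(a-O(a^2))|z|^2.\tag{12}$$
Take a unit vector $x=x_0\bar p+z\in U$. If $|z|\ge\kappa/4$, then (12) gives $|\langle x,g_j\rangle|\gtrsim\sqrt a$ for some $j$. Otherwise all coordinates of $x$ have one sign and modulus at least $\kappa/4$. Since (12) also gives $\max_j|g_j|^2\gtrsim a$, some $j$ then satisfies $|\langle x,g_j^2\rangle|\gtrsim a$.

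By separation, the projection on $U$ of the convex hull of all $\pm g_j,\pm g_j^2$ contains a ball about zero of radius $\gtrsim a$. Lemma 1 therefore cancels the $U$-components of all score errors, with
$$|\psi|\lesssim_{C_3}\frac{a^{20k}\Lambda^{-1/2}}{a\Lambda\delta}\,a^{-2k}=o(N^{-4}).$$

**Step 4 (equilibrium).** Let $\mathcal S(\gamma')$ consist of the score profiles obtainable with $|\psi|\le N^{-4}$ that agree with $\sigma^\circ$ on $U$, omitting the common vector. These sets are nonempty, convex and bounded independently of $C_3$. They have closed graph, because the admissible $\psi$ form a weak-* compact set and the integrands vary uniformly continuously with $\gamma'$.

For any profile with this bound that agrees with $\sigma^\circ$ on $U$, every best response has $r\lesssim\mathbb E\operatorname{dist}(p,U)$. By (10), it lies in $\mathcal K$ if $C_3$ is large enough. Kakutani's theorem, applied to best responses and $\mathcal S$, gives a free interface and an equilibrium. By (11), its risk is $\lesssim a^2+\varepsilon^2+\delta\lesssim a_0$. ∎

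### D.3 Proof of Theorem 3

Put $\rho=\eta^{1/(2k-2)}/10$, $N=\max\{3,\lceil2\pi\rho/\sqrt\eta\rceil\}$ and $\alpha=2\pi/N$. Then $\rho\alpha\le\sqrt\eta$. Also $\alpha>15\rho^{k-2}$. This is immediate if $N=3$, and otherwise $\alpha\ge\sqrt\eta/(2\rho)\ge50\rho^{k-2}$.

For complex $|z|\le\rho$, define
$$Q(z)_y=\frac{1+\operatorname{Re}(ze^{-2\pi iy/k})}{k}.$$
Since $|Q(z)-Q(z')|^2=|z-z'|^2/(2k)$, the Hessian of $\Phi$ gives
$$|z-z'|^2/5\le D_{\rm KL}(Q(z)\|Q(z'))\le|z-z'|^2/3.\tag{13}$$
Take $l$ uniform modulo $N$, with $p_l=Q(\rho e^{il\alpha})$ and $s_l=p_{l+1}$. This family is $\eta$-aligned and $\sqrt2$-balanced.

In equilibrium, task $l+1$ does not gain by using the prompts of task $l$. Averaging these inequalities cancels the prices and yields
$$\mathbb E\langle p-s,\log q(Z)\rangle\ge0.\tag{14}$$
Write $m=\mathbb E[p\mid Z]=Q(z)$, so that $q=Q(e^{i\alpha}z)$. Conditionally on $Z$, the expression in (14) has mean
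$$\Phi(m)-\Phi(q)-D_{\rm KL}(m\|q).$$

Expand $\Phi(Q(z))$ using $(1+u)\log(1+u)=u+\sum_{n\ge2}(-u)^n/(n(n-1))$. After summing over $y$, terms of degree below $k$ are independent of $\arg z$. The angular derivative therefore has modulus at most $\sum_{n\ge k}|z|^n/(n-1)\le|z|^k$. By (13) and $|e^{i\alpha}-1|\ge2\alpha/\pi$, the conditional mean is at most
$$\alpha|z|^2\big(\rho^{k-2}-\alpha/15\big).$$
This is negative unless $z=0$. Thus (14) forces $q=Q(0)$ almost surely, and (13) gives $R_{\rm usr}\ge\rho^2/5=\eta^{1/(k-1)}/500$. ∎

### D.4 Proof of Theorem 4

Constants may depend on $K$. A single prompt gives loss $O(\rho^2+\eta)$. Put $\delta=C_4\varepsilon\rho^{1-k}$, with $C_4$ large. If $\delta>1$, that loss is already $O(\varepsilon\rho^{3-k})$. Assume $\delta\le1$.

Use the tasks as prompts and labels, so $\lambda=\mu$ and $b=s$. Write $z_\theta=p_\theta-\bar p$, and let $P_0$ project orthogonally onto their span $V_0$. Let $g_\theta$ be the $\beta\rho$-visible rounding of $s_\theta/\mathbb Es-\mathbf1$, where $\beta$ is a small constant. For $C_4$ large in terms of $\beta$, we have $\varepsilon\le\beta\rho$, so $g_\theta=z_\theta/\bar p+O(\beta\rho)$.

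On $V_0$, the map
$$x\longmapsto P_0\,\mathbb E[\langle z_\Theta,x\rangle g_\Theta]$$
is within $O(\beta\rho^2)$ of $P_0\operatorname{diag}(1/\bar p)\operatorname{Cov}(p)$. The inverse of the latter has norm at most $K^2/\rho^2$. For small $\beta$, the vector $P_0(\sigma_\theta(p)-\sigma_\theta(s))$ therefore has a preimage $x_\theta=O(\varepsilon/\rho^2)$.

Apply Lemma 1 to $g_{\theta\theta'}=\langle z_{\theta'},x_\theta\rangle g_{\theta'}/\delta$. It gives $|\psi|\lesssim\varepsilon\rho^{1-k}/\delta$, so $|\psi|\le1$ for large $C_4$. The resulting scores $\sigma^*_\theta$ satisfy
$$P_0\sigma^*_\theta=P_0\nabla\tilde\Psi(p_\theta),\qquad\tilde\Psi=\Psi_p+\langle\bar\sigma,\cdot\rangle.$$
Charge $\tau(\theta)=\langle p_\theta,\sigma^*_\theta\rangle-\tilde\Psi(p_\theta)$, shifted to have minimum zero. Up to terms independent of the report, task $\theta$ obtains utility
$$\tilde\Psi(p_{\theta'})+\langle\nabla\tilde\Psi(p_{\theta'}),p_\theta-p_{\theta'}\rangle$$
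from reporting $\theta'$. Convexity makes truthful reporting optimal.

Every prediction lies within $O(\rho)$ of $p_\theta$, and it equals $s_\theta$ with probability at least $1-\delta$. Since $\varepsilon\lesssim\delta\rho$, the risk $r_\theta$ of task $\theta$ is $O(\delta\rho^2)$, and $\sigma^*_\theta-\log p_\theta=O(\delta\rho)$.

Up to a constant, $\tau(\theta)=(\Phi-\tilde\Psi)(p_\theta)-r_\theta$. The function $\Phi-\tilde\Psi$ has Hessian $O(\delta)$, and its gradient along $V_0$ is $O(\delta\rho)$ at each $p_\theta$. All prices are therefore $O(\delta\rho^2)$. The loss is $O(\delta\rho^2)=O(\sqrt\eta\,\rho^{3-k})$.

The last inequality of the theorem follows by considering $\rho^{k-1}\le\sqrt\eta$ and $\rho^{k-1}>\sqrt\eta$ separately. ∎
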